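# A Sharp Analysis of Gradient Bias in Meta-Reinforcement Learning: Exponential in the Worst Case, Decaying in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Meta-RL (GMRL) estimates a meta-gradient by differentiating through $K$ sampled policy-gradient steps with learning rate $\alpha$ and batch size $n$. Feng et al. bounded the bias and variance of this estimator by expressions that grow exponentially in $K$. We improve their theorem in two ways. 1) Under the hypotheses used in their proof, we determine the worst-case bias up to an absolute constant, jointly in all parameters. We do the same for the variance when $K\ge2$, the inner gradients are noisy and $\alpha$ is at most the inverse smoothness constant. 2) For almost every tabular MDP with a softmax policy, we remove the exponential growth. Once $n/\alpha$ exceeds a constant independent of $K$, the bias is $\mathcal O\big((\alpha/n+\delta)(1+\alpha K)^{-1+\varepsilon}\big)$ and the variance is bounded uniformly in $K$. Here $\delta$ measures the bias of the second-order estimates and $\varepsilon>0$ is arbitrary. Some condition on $n/\alpha$ is necessary: with too small a batch, the bias grows exponentially in a two-armed bandit.

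## 1 Introduction

Many Meta-RL methods adjust a reinforcement learner by differentiating through its updates. The adjusted quantity may be an initial policy [2], an intrinsic reward [3] or the policy of another agent [4]. With meta-parameters $\phi$ and policy parameters $\theta$, the common problem is

$$
\max_\phi J^K(\phi):=J^{\rm Out}(\phi,\theta^K),\qquad
\theta^{k+1}=\theta^k+\alpha\nabla_\theta J^{\rm In}(\phi,\theta^k),\quad 0\le k<K. \tag{1}
$$

In practice every derivative is estimated from trajectories. Feng et al. [1] identified two resulting biases. The **compositional bias** arises because the sampled iterates $\hat\theta^k$ differ from $\theta^k$. The **multi-step Hessian bias** arises because errors in the Hessian estimates are multiplied along the inner loop. Their main result [1, Theorem 4.5] bounds the total bias by

$$
\mathcal O\Big((B+\Delta_H)^{K-1}\big(\mathbb E\|\hat\theta^K-\theta^K\|+\Delta_J+K-1\big)\Big), \tag{2}
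$$

and gives a variance bound of similar form. Here $B=1+\alpha c_2$, the constant $c_2$ bounds the inner Hessian, and $\Delta_H,\Delta_J$ are the biases of the Hessian and mixed Jacobian estimates.

Bound (2) does not vanish when all estimates are exact, and it comes with no lower bound. It also leaves open whether the exponential factor is needed for tabular softmax policies, the RL setting in which [1] notes that its assumptions hold.

We prove three results about the same estimator. **1)** We replace both bounds of [1] with explicit ones and prove matching lower bounds (Theorem 4.6). **2)** In generic tabular MDPs, a batch size independent of $K$ makes the bias *decay* in $K$ and keeps the variance bounded, for any fixed learning rate (Theorem 5.5). **3)** Below a threshold on $n/\alpha$, the bias can grow exponentially even with unbiased Hessians (Proposition 5.6).

The second result is the harder one. The inner objective is not concave, its supremum is not attained, and the sampled learner can spend a long time near a suboptimal deterministic policy while its derivatives expand. We construct a Lyapunov function that bounds the total expansion.

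## 2 Related Work

The closest work is [1], whose estimator and target we keep. Vuorio et al. [5] study a different target, in which the sampling of inner updates is part of the objective. Other relevant work falls into four groups.

**Bias of MAML estimators.** Ji et al. [6] prove an $\mathcal O(n^{-1/2})$ bias bound for multi-step MAML with unbiased Hessians and $\alpha=\mathcal O(1/K)$. They also bound the second moment of $\hat\theta^k-\theta^k$, and the first inequality of our Lemma 4.4 is a version of that bound. For a single smooth composition, an $\mathcal O(1/n)$ bias is known [7]. Beikmohammadi et al. [8] obtain $\mathcal O(\alpha^2/n)$ for one-step MAML-RL, and remark that the constants grow exponentially with further steps.

**Debiasing.** Multilevel randomisation and extrapolation reduce compositional bias by changing the estimator [9, 10, 11]. We analyse the unmodified estimator.

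**Long inner loops.** Iutzeler et al. [12] control derivatives of SGD iterates over long horizons, and Li and Wang [13] prove weak-error bounds uniform in time. Both assume strong convexity. Our telescoping argument follows the weak-error method of Talay and Tubaro [14].

**Softmax policy gradient.** Mei et al. [15, 16] showed that curvature and sampling noise vanish as a softmax policy becomes deterministic, and we use both ideas. Monotone improvement at any learning rate appears in Liu et al. [17]. Robertson et al. [18] prove convergence of REINFORCE in finite-horizon MDPs. Baudry et al. [19] and Lattimore [20] study gap-dependent learning-rate conditions for bandit regret. These results concern the iterates, whereas a meta-gradient also requires moments of their derivatives.

## 3 A Framework for Meta-gradient Estimation

Fix the value of $\phi$ at which the meta-gradient is wanted, and regard

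$$
g=\nabla_\theta J^{\rm In},\quad H=\nabla_\theta^2J^{\rm In},\quad M=\nabla_\phi\nabla_\theta J^{\rm In},\quad u=\nabla_\phi J^{\rm Out},\quad v=\nabla_\theta J^{\rm Out}
$$

as functions of $\theta$. Starting from $\hat\theta^0=\theta^0$ and $Z_0=\nabla_\phi\theta^0$, the estimator computes

$$
\hat\theta^{k+1}=\hat\theta^k+\alpha\hat g_k,\qquad
Z_{k+1}=Z_k(I+\alpha\hat H_k)+\alpha\hat M_k,\qquad
\hat G=\hat u+Z_K\hat v. \tag{3}
$$

The estimates $\hat g_k,\hat H_k,\hat M_k$ are taken at $\hat\theta^k$, and $\hat u,\hat v$ at $\hat\theta^K$. By the chain rule, running (3) with exact derivatives returns $G=\nabla_\phi J^K(\phi)$. We study

$$
\mathrm{Bias}_K=\|\mathbb E\hat G-G\|,\qquad \mathrm{Var}_K=\mathbb E\|\hat G-\mathbb E\hat G\|^2 .
$$

**Remark.** The theorem of [1] has $Z_0=0$, which we assume in Section 4. Section 5 allows any $Z_0$ and so includes MAML, where $Z_0=I$ and $M$ and $u$ vanish. Matrix norms are operator norms unless marked otherwise. We write $x\wedge y=\min\{x,y\}$ and $x_\pm=\max\{\pm x,0\}$.

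## 4 Worst-case Analysis of Meta-gradient Estimators

The following three assumptions collect the hypotheses used in the proof of [1, Theorem 4.5]. Appendix A discusses them further.

**Assumption 4.1 (Lipschitz continuity).** The maps $u,v,M,H$ are bounded in norm by $m_1,m_2,c_1,c_2$ and are Lipschitz in $\theta$ with constants $\mu_1,\mu_2,\lambda_2,\rho_2$, respectively.

**Assumption 4.2 (Bias of estimators).** Given $\hat\theta^0,\dots,\hat\theta^k$, the estimate $\hat g_k$ has mean $g(\hat\theta^k)$. Given the whole path $\hat\theta=(\hat\theta^0,\dots,\hat\theta^K)$, the matrices $\hat M_k,\hat H_k$ for $0\le k<K$ and the pair $(\hat u,\hat v)$ are independent. Under this conditioning $\hat u,\hat v$ are unbiased, and the means $\bar M_k,\bar H_k$ satisfy $\|\bar M_k-M(\hat\theta^k)\|\le\Delta_J$ and $\|\bar H_k-H(\hat\theta^k)\|\le\Delta_H$.

**Assumption 4.3 (Variance of estimators).** Under the same conditionings, $\hat g_k,\hat M_k,\hat H_k,\hat u,\hat v$ have variances at most $\sigma_{\rm In}^2/n,\ \sigma_J^2,\ \sigma_H^2,\ \sigma_1^2,\ \sigma_2^2$, respectively.

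We separate the two biases by evaluating the exact formula along the sampled path:

$$
\tilde G=u(\hat\theta^K)+\alpha\sum_{i=0}^{K-1}M(\hat\theta^i)\prod_{j=i+1}^{K-1}\big(I+\alpha H(\hat\theta^j)\big)\,v(\hat\theta^K). \tag{4}
$$

### 4.1 The Compositional Bias

Set

$$
B=1+\alpha c_2,\qquad e_k^2=\frac{\alpha^2\sigma_{\rm In}^2}{n}\sum_{j<k}B^{2j},\qquad a_i=\frac\alpha B\sum_{j=i+1}^{K-1}(c_2\wedge\rho_2e_j),
$$

$$
\mathcal C=(m_1\wedge\mu_1e_K)+\alpha\sum_{i=0}^{K-1}B^{K-1-i}\Big[c_1(m_2\wedge\mu_2e_K)+m_2(c_1\wedge\lambda_2e_i)+c_1m_2(1\wedge a_i)\Big]. \tag{5}
$$

**Lemma 4.4 (Compositional bias).** *Under Assumptions 4.1–4.3, $\mathbb E\|\hat\theta^k-\theta^k\|^2\le e_k^2$ and $\mathbb E\|\tilde G-G\|^2\le4\mathcal C^2$.*

The proof is in Appendix B.1. The bound on $\mathbb E\|\hat\theta^K-\theta^K\|$ in [1, Lemma 4.4] equals $\alpha\sigma_{\rm In}n^{-1/2}\sum_{j<K}B^j$. When $\alpha c_2\le1$, it exceeds $e_K$ by a factor of order $\sqrt{K\wedge(\alpha c_2)^{-1}}$.

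### 4.2 The Multi-step Hessian Bias

Set $\bar B=B+\alpha\Delta_H$ and $z_k=\alpha(c_1+\Delta_J)\sum_{j<k}\bar B^j$, and define

$$
\mathcal H=\alpha m_2\sum_{k=0}^{K-1}\big[(c_1+\Delta_J)\bar B^k-c_1B^k\big],
$$

$$
\mathcal V=(\sigma_1+z_K\sigma_2)^2+\alpha^2(m_2^2+\sigma_2^2)\sum_{i=0}^{K-1}(\sigma_J^2+z_i^2\sigma_H^2)(\bar B^2+\alpha^2\sigma_H^2)^{K-1-i}.
$$

**Lemma 4.5 (Multi-step Hessian bias).** *Under Assumptions 4.1–4.3, almost surely $\|\mathbb E[\hat G\mid\hat\theta]-\tilde G\|\le\mathcal H$, and the variance of $\hat G$ given $\hat\theta$ is at most $\mathcal V$.*

The proof is in Appendix B.2. Appendix C shows that both bounds are attained exactly.

### 4.3 Sharp Bias-Variance Analysis

**Theorem 4.6 (Matching bounds for the bias and the variance).** *Under Assumptions 4.1–4.3,*

$$
\mathrm{Bias}_K\le\mathcal H+2\mathcal C,\qquad \mathrm{Var}_K\le\mathcal V+(\mathcal H+2\mathcal C)^2 .
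$$

*Conversely, there is an absolute constant $\kappa_0>0$ such that, for every $K,\alpha,n$ and every choice of the constants in the assumptions:*

1. *some instance has $\mathrm{Bias}_K\ge\kappa_0(\mathcal H+2\mathcal C)$;*
2. *if $K\ge2$, $\sigma_{\rm In}>0$ and $\alpha c_2\le1$, some instance has $\mathrm{Var}_K\ge\kappa_0\big(\mathcal V+(\mathcal H+2\mathcal C)^2\big)$.*

The proof is in Appendix C. The theorem has three consequences. 1) The two biases add. In (2), the Hessian bias multiplies the compositional bias. 2) Suppose that $\alpha K$ is fixed and the other parameters stay bounded. Then the bias is $\mathcal O(\Delta_J+\Delta_H+\sigma_{\rm In}/\sqrt{nK})$, while the sampling term in the bias bounds of [1, 6] is of order $\sigma_{\rm In}/\sqrt n$. 3) At a fixed learning rate, these assumptions cannot exclude exponential growth in $K$. Removing it requires more structure.

## 5 Meta-gradient Estimation in Tabular MDPs

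Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, where $|\mathcal A|\ge2$, and bounded rewards. It is either discounted, or episodic with the time step included in the state. Let $\Pi$ be the compact set of all policies, and let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We write $V^\pi$ for the expected return, $d^\pi(s)$ for the expected (discounted) number of visits to $s$, and $A^\pi(s,a)$ for the advantage. The suboptimality and the randomness of a softmax policy are measured by

$$
U(\theta)=\max_\pi V^\pi-V^{\pi_\theta},\qquad w(\theta)=\sum_{s,a}\pi_\theta(a|s)\big(1-\pi_\theta(a|s)\big).
$$

The next two assumptions replace those of Section 4.

**Assumption 5.1 (Generic tabular MDP).** Both objectives are obtained by substituting $\pi=\pi_\theta$ into smooth functions on a neighbourhood of $\{\phi\}\times\Pi$. At the given $\phi$, we have $J^{\rm In}=V^{\pi_\theta}$. Moreover, $d^\pi(s)>0$ for all $\pi\in\Pi$ and $s\in\mathcal S$, and $A^f(s,a)\ne0$ for every deterministic policy $f$, state $s$ and action $a\ne f(s)$.

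**Assumption 5.2 (Score-function estimators).** There are constants $0\le\delta\le C_0$ such that all estimates in (3) have norm at most $C_0$ and the following hold. Each statement is conditional on all earlier steps, with functions evaluated at the current iterate.

1. The estimates $\hat g_k,\hat u,\hat v$ are unbiased.
2. The estimates $\hat g_k,\hat M_k,\hat H_k,\hat v$ have variance at most $C_0w/n$, and $\hat u$ has variance at most $C_0/n$.
3. The means $\bar M_k,\bar H_k$ satisfy $\|\bar M_k-M\|+\|\bar H_k-H\|\le\delta w$. The matrix $\bar H_k$ is symmetric, and $\lambda_{\max}(\bar H_k)\le\lambda_{\max}(H)_+$.

Estimates within one step may share a batch. Appendix A shows that the conditions on the MDP hold for almost every choice of initial distribution, transitions and mean rewards. It also verifies Assumption 5.2 in the episodic case for three Hessian estimators: DiCE [21], for which $\delta=0$, LVC [22], and plain automatic differentiation with nonnegative rewards.

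### 5.1 The Total Expansion of the Inner Loop

One exact step expands derivatives by a factor of at most $1+\mathcal O(\alpha wU)$ (Lemma E.1). We therefore need to control the sum of $\alpha wU$ along the path. Call a function of $\theta$ *tame* if its first and second derivatives are bounded.

**Lemma 5.3 (Lyapunov function).** *Let Assumption 5.1 hold and fix $\bar\alpha>0$. There is a tame function $\Psi\ge0$ such that, for all $\theta$ and $0<\alpha\le\bar\alpha$,*

$$
\Psi(\theta+\alpha g(\theta))\le\Psi(\theta)-\alpha w(\theta)U(\theta),\qquad U(\theta)\le w(\theta)e^{\Psi(\theta)} .
$$

The proof is in Appendix D.1. Because $\Psi$ is tame, it also controls the sampled inner loop.

**Lemma 5.4 (Moments of the sampled Jacobian).** *Let Assumptions 5.1 and 5.2 hold. Fix $\bar\alpha>0$, $L\ge0$, $j\ge1$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, whenever $\alpha\le\bar\alpha$ and $n\ge C\alpha$,*

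$$
\mathbb E\Big[(1+\|Z_k\|^2)\,e^{L\Psi(\hat\theta^k)}\,U(\hat\theta^k)^j\Big]\le C(1+\alpha k)^{-j+\varepsilon}\qquad\text{for all }k.
$$

The proof is in Appendix D.2.

### 5.2 Bias and Variance for Any Number of Steps

**Theorem 5.5 (Bounds uniform in $K$).** *Let Assumptions 5.1 and 5.2 hold, and fix $\bar\alpha>0$ and $\varepsilon\in(0,1)$. There is a constant $C$, depending only on the MDP, the two objectives and $\phi,\theta^0,Z_0,C_0,\bar\alpha,\varepsilon$, with the following property. For all $0<\alpha\le\bar\alpha$, all integers $n\ge C\alpha$ and all $K\ge1$,*

$$
\mathrm{Bias}_K\le\frac{C\,(\alpha/n+\delta)}{(1+\alpha K)^{1-\varepsilon}},\qquad
\mathrm{Var}_K\le\frac Cn+\frac{C\delta^2}{(1+\alpha K)^{2-2\varepsilon}} .
$$

The proof is in Appendix D.3. Compared with (2), a decaying factor replaces the exponential one, the compositional term improves from $n^{-1/2}$ to $\alpha/n$, and the Hessian bias enters linearly. For $\alpha\le1/C$, one trajectory per step suffices.

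### 5.3 The Batch Size Condition

**Proposition 5.6 (Exponential bias with small batches).** *Consider MAML on a two-armed bandit with rewards in $\{-1,1\}$ of means $\Delta>0$ and $0$, started from the uniform policy. Use REINFORCE gradients and DiCE Hessians, each from its own batch of size $n$. If $\alpha\le1$ and $n\le\alpha/(1024\Delta)$, then $G\to0$ as $K\to\infty$, but there is $c>0$ such that $\mathrm{Bias}_K\ge e^{cK}$ for all large $K$.*

The proof is in Appendix D.4. The example satisfies Assumptions 5.1 and 5.2 with $\delta=0$. On this one problem, the bias therefore grows exponentially for small $n/\alpha$ and tends to zero for large $n/\alpha$.

## 6 Conclusion

We determined the worst-case bias and variance of the standard $K$-step meta-gradient estimator up to absolute constants. We then showed that generic tabular softmax problems avoid the exponential worst case once $n/\alpha$ passes a threshold independent of $K$, and that some threshold is needed. Its exact value, and the possibility of taking $\varepsilon=0$ in Theorem 5.5, remain open.

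# Supplementary Material

Appendix A discusses the assumptions. Appendices B and C prove the results of Section 4, and Appendix D proves those of Section 5. Appendix E contains two supporting lemmas. Lemma E.1 uses no other result of this paper, and Lemma E.2 uses only Lemmas E.1 and 5.3.

## A Scope and Limitations of the Assumptions

**Section 4.** The proof in [1] uses Lipschitz continuity of $u$ and $M$ in $\theta$, and factorises expectations over separate batches. We have made these hypotheses explicit, and we impose them only at the given $\phi$. We take $\sigma_{\rm In}$ to be a uniform bound. The lower bounds refer to this class of problems, and their instances are not claimed to be MDPs.

**Assumption 5.1.** The condition $d^\pi>0$ holds when all initial and transition probabilities are positive. In the episodic case, this refers to the first time step and to transitions between consecutive time steps. For $a\ne f(s)$, the advantage $A^f(s,a)$ is a linear function of the mean rewards with a nonzero coefficient on $r(s,a)$. Ties therefore occur only on finitely many hyperplanes.

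**Assumption 5.2.** Consider an episodic MDP. Put $\zeta_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$ and $N_t=\nabla^2_\theta\log\pi_\theta(a_t|s_t)$. The scores $\zeta_t$ are bounded, $\mathbb E\|\zeta_t\|^2\le w$, and $-wI\preceq N_t\preceq0$.

The usual unbiased single-trajectory estimates of $g,M,v$ are linear in the $\zeta_t$ with bounded coefficients. They are thus bounded, with second moments $\mathcal O(w)$. The estimate of $u$ only needs to be bounded. With rewards $r_t$ and rewards-to-go $R_t$, the three Hessian estimates are

$$
\text{DiCE: }\sum_tr_t\Big[\Big(\sum_{i\le t}\zeta_i\Big)\Big(\sum_{i\le t}\zeta_i\Big)^{\!\top}+\sum_{i\le t}N_i\Big],\qquad
\text{LVC: }\sum_tR_t(\zeta_t\zeta_t^\top+N_t),\qquad
\text{autodiff: }\sum_tR_tN_t .
$$

Each is bounded and symmetric, and its norm has first and second moments $\mathcal O(w)$. Averaging $n$ trajectories gives the required bias and variance bounds.

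It remains to check the eigenvalue condition. DiCE is unbiased. The mean of LVC is $\sum_{s,a}d^\pi(s)A^\pi(s,a)\nabla_\theta^2\pi(a|s)$. This is the block-diagonal part of $H$, with one block per state, because neither $d^\pi(s)$ nor the action values at $s$ depend on $\theta(s,\cdot)$. Its top eigenvalue is thus at most that of $H$. The autodiff estimate is negative semidefinite when rewards are nonnegative.

**Limitations.** The constant in Theorem 5.5 depends on the instance and may be very large. The theorem therefore allows an initial phase of rapid growth in $K$, as observed in [1]. It does not cover function approximation, or logits shared between the time steps of a finite-horizon problem.

## B Proof of Lemmas in Section 4

### B.1 Proof of Lemma 4.4

The map $\theta\mapsto\theta+\alpha g(\theta)$ is $B$-Lipschitz and the gradient noise is conditionally centred. Hence

$$
\mathbb E\|\hat\theta^{k+1}-\theta^{k+1}\|^2\le B^2\,\mathbb E\|\hat\theta^k-\theta^k\|^2+\alpha^2\sigma_{\rm In}^2/n,
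$$

which gives the first claim.

Consequently, if a map is bounded by $m$ and $\mu$-Lipschitz, its values at $\hat\theta^k$ and $\theta^k$ differ by at most $2(m\wedge\mu e_k)$ in $L^2$. The product $\prod_{j=i+1}^{K-1}(I+\alpha H)$ has norm at most $B^{K-1-i}$ along either path. Replacing its factors one at a time shows that the two products differ by at most $2B^{K-1-i}a_i$ in $L^2$. They therefore differ by at most $2B^{K-1-i}(1\wedge a_i)$.

In (4), replace $u$, $v$, $M$ and the product in turn by their values along the exact path. The triangle inequality in $L^2$ gives the bound $2\mathcal C$. ∎

### B.2 Proof of Lemma 4.5

Condition on $\hat\theta$ throughout. By independence, the mean of $\hat G$ is (4) with $M(\hat\theta^i),H(\hat\theta^j)$ replaced by $\bar M_i,\bar H_j$. Write each factor as its exact value plus its bias, and expand. With $k=K-1-i$, the terms of the $i$-th matrix product that contain at least one bias have total norm at most $(c_1+\Delta_J)\bar B^k-c_1B^k$. Summing over $i$ gives $\mathcal H$.

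For the variance, let $\bar Z_k$ be the mean of $Z_k$. Then $\bar Z_{k+1}=\bar Z_k(I+\alpha\bar H_k)+\alpha\bar M_k$, so $\|\bar Z_k\|\le z_k$. Define $p_K=\hat v$ and $p_k=(I+\alpha\hat H_k)p_{k+1}$. Independence gives

$$
\mathbb E\|p_k\|^2\le(m_2^2+\sigma_2^2)(\bar B^2+\alpha^2\sigma_H^2)^{K-k}.
$$

The quantity $\bar Z_kp_k+\alpha\sum_{i\ge k}\hat M_ip_{i+1}$ equals $\hat G-\hat u$ at $k=0$ and $\bar Z_K\hat v$ at $k=K$. Telescoping yields

$$
\hat G-\mathbb E\hat G=\big[\hat u-\mathbb E\hat u+\bar Z_K(\hat v-\mathbb E\hat v)\big]+\alpha\sum_{i=0}^{K-1}\big[(\hat M_i-\bar M_i)+\bar Z_i(\hat H_i-\bar H_i)\big]p_{i+1}. \tag{6}
$$

Given all estimates from later steps, the two parts of the $i$-th summand are independent and centred. These $2K$ parts and the first bracket are therefore pairwise orthogonal in $L^2$. Their second moments sum to at most $\mathcal V$. ∎

## C Proof of Theorem 4.6

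**Upper bounds.** Lemmas 4.4 and 4.5 give $\|\mathbb E[\hat G\mid\hat\theta]-G\|_{L^2}\le\mathcal H+2\mathcal C$. Jensen's inequality gives the bias bound, and the law of total variance gives the variance bound.

**Lower bound on the bias.** Take scalar parameters, $\phi=0$ and $\theta^0=0$, and write $x$ for $\theta$. Any maps $u,v,M,H$ satisfying Assumption 4.1 are realised at $\phi=0$ by

$$
g(x)=\int_0^xH,\qquad J^{\rm In}=\int_0^x(g+\phi M),\qquad J^{\rm Out}=\phi\,u(x)+\int_0^xv .
$$

The exact path stays at $0$. Add independent $\mathcal N(0,\sigma_{\rm In}^2/n)$ noise to each gradient, and call the sampled path $x_k$. Unless stated otherwise, $(u,v,M,H)\equiv(0,m_2,c_1,c_2)$ and all other estimates are exact. Write $\mathcal C=\mathcal C_1+\dots+\mathcal C_4$ for the four terms of (5), in order.

*Instance 0.* Take $\hat M_k=c_1+\Delta_J$ and $\hat H_k=c_2+\Delta_H$. The bias equals $\mathcal H$.

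*Instances 1–3.* Take, respectively, $u=m_1\wedge\mu_1|x|$, or $v=m_2\wedge\mu_2|x|$, or $M=c_1\wedge\lambda_2|x|$. Here $x_k\sim\mathcal N(0,e_k^2)$, so $\mathbb P(|x_k|\ge e_k/2)\ge0.6$. Thus $\mathbb E[m\wedge\mu|x_k|]\ge(m\wedge\mu e_k)/4$, and instance $i$ has bias at least $\mathcal C_i/4$.

*Instance 4.* We may assume $c_2,\rho_2,\sigma_{\rm In}>0$, since otherwise $\mathcal C_4=0$. Put $r=c_2/\rho_2$ and $H(x)=c_2-(c_2\wedge\rho_2|x|)$. We first show that

$$
\mathbb P\big(|x_k|\ge(r\wedge e_k)/120\big)\ge1/2\qquad(k\ge1). \tag{7}
$$

Let $\ell_k\sim\mathcal N(0,e_k^2)$ be the path for $H\equiv c_2$, driven by the same noise. We have $|x+\alpha g(x)-Bx|\le\alpha\rho_2x^2/2$ and $\mathbb Ex_j^2\le e_j^2\le B^{-2(k-j)}e_k^2$ for $j\le k$. Hence

$$
\mathbb E|x_k-\ell_k|\le\frac{\alpha\rho_2}2\sum_{j<k}B^{k-1-j}e_j^2\le\frac{e_k^2}{2rB}.
$$

If $e_k\le rB/20$, Markov's inequality gives $\mathbb P(|x_k-\ell_k|\ge e_k/4)\le0.1$, and so $\mathbb P(|x_k|\ge e_k/4)\ge1/2$. The last inequality also holds for $k=1$, since $x_1=\ell_1$.

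For general $k$, let $m\le k$ be the largest index such that $m=1$ or $e_m\le rB/20$. If $m=k$, then (7) follows. Otherwise $(rB/20)^2<e_{m+1}^2\le2B^2e_m^2$, so $e_m\ge r/30$. The map $x+\alpha g(x)$ is odd and increasing and the noise is Gaussian, so $|x_k|$ is a stochastically monotone Markov chain. It starts at its least state, so $|x_k|$ stochastically dominates $|x_m|$. This proves (7).

Put $X_j=(\alpha/B)(c_2\wedge\rho_2|x_j|)\in[0,1)$. The bias equals

$$
\alpha c_1m_2\sum_{i=0}^{K-1}B^{K-1-i}\,\mathbb E\Big[1-\prod_{j=i+1}^{K-1}(1-X_j)\Big].
$$

Fix $i$ with $a_i>0$. Let $W\in[0,1]$ be the average of the indicators of the events (7) over $i<j<K$, with weights proportional to $c_2\wedge\rho_2e_j$. Then $\mathbb EW\ge1/2$ and $\sum_jX_j\ge a_iW/120$. Therefore

$$
\mathbb E\Big[1-\prod_j(1-X_j)\Big]\ge\tfrac12\,\mathbb E\Big[1\wedge\sum_jX_j\Big]\ge\frac{1\wedge a_i}{480},
$$

and the bias is at least $\mathcal C_4/480$.

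Since $1+2(4+4+4+480)<1000$, one of the five instances has bias at least $(\mathcal H+2\mathcal C)/1000$.

**Lower bound on the variance.** In instance 0, add independent centred noise of variances $\sigma_J^2$ and $\sigma_H^2$ to $\hat M_k$ and $\hat H_k$. Add $(\sigma_1\xi,\sigma_2\xi)$ to $(\hat u,\hat v)$, where $\xi$ is a fair sign. Every bound applied to (6) is now an equality, so the variance is $\mathcal V$.

Next we turn bias into variance. Take any of the five original instances, and add a coordinate of $\theta$ on which the objectives do not depend. At the first step, toss a fair coin and record it by gradient noise $\pm\sigma_{\rm In}/\sqrt{2n}$ in the new coordinate. On heads, run the original instance. On tails, set the gradient noise in $x$ to zero at every step, and use exact estimates after the first step. The first gradient estimate is unbiased with total variance $\sigma_{\rm In}^2/n$, so the assumptions still hold.

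In instances 1–4, the means of $\hat G$ given heads and given tails differ by the original bias. In instance 0, the estimate $\hat M_0$ is common to both outcomes, so they differ by $\mathcal H-\alpha m_2\Delta_JB^{K-1}$. This is at least $\mathcal H/3$, because $K\ge2$ and $B\le2$ give

$$
\mathcal H\ge\alpha m_2\Delta_J(B^{K-1}+B^{K-2})\ge\tfrac32\alpha m_2\Delta_JB^{K-1}.
$$

The variance is at least a quarter of the squared difference of the two means. Some instance therefore has variance at least $(\mathcal H+2\mathcal C)^2/6000^2$. Together with the instance of variance $\mathcal V$, this proves the theorem with $\kappa_0=10^{-8}$. ∎

## D Proof of Results in Section 5

In Appendices D and E, the positive constants $c,C$ and those in $\mathcal O(\cdot)$ may change from line to line. They never depend on $\theta,\alpha,n,k,K$ or $\delta$. We write $\theta^+=\theta+\alpha g(\theta)$. For a deterministic policy $f$, "near $f$" means that $\pi_\theta$ lies in a sufficiently small fixed neighbourhood of $f$.

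### D.1 Proof of Lemma 5.3

Write $D\psi=\langle\nabla\psi,g\rangle$. We build one function for each suboptimal deterministic policy and then combine them.

**Step 1: the function attached to $f$.** Fix a suboptimal deterministic policy $f$. Put

$$
\gamma_{sa}=d^f(s)A^f(s,a),\qquad p_s=\sum_a(\gamma_{sa})_+\,\pi(a|s),\qquad q_s=\sum_a(\gamma_{sa})_-\,\pi(a|s).
$$

Thus $p_s$ and $q_s$ are weighted probabilities of the actions that are better and worse than $f(s)$. Let $\bar p=\max_sp_s$ and $\bar q=\max_sq_s$.

Set $\eta=1/(2|\mathcal A|)$ and $\nu=\eta/(2|\mathcal S|+2)$. Choose an integer $r\ge1$ with $(1+2\eta)|\mathcal S|^{-1/r}\ge1+\eta$. Define

$$
P=\sum_sp_s^r,\qquad Q=\sum_sq_s^r,\qquad \psi_f=\log(1+Q/P)-\nu\log P .
$$

Since $f$ is suboptimal, the performance difference formula (15) shows that some $\gamma_{sa}$ is positive. Hence $P$ and $P+Q$ are nonzero polynomials in $\pi$ with nonnegative coefficients. By Lemma E.1(ii), $\psi_f$ is tame. In particular, $|D\psi_f|\le Cw$ everywhere. The function $\psi_f$ is bounded below because $P$ is bounded above.

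**Step 2: near $f$, we have $D\psi_f\le-cw+Cw^2$.** Near $f$, Lemma E.1(iii) gives $\|\pi-f\|=\mathcal O(w)$. For $a\ne f(s)$, (15) then gives $g(s,a)=\gamma_{sa}\pi(a|s)+\mathcal O(w^2)$. The entries of $g(s,\cdot)$ sum to zero, so $g(s,f(s))=q_s-p_s+\mathcal O(w^2)$. Consequently, for $a\ne f(s)$,

$$
D\log\pi(a|s)=g(s,a)-\sum_b\pi(b|s)g(s,b)=\gamma_{sa}\pi(a|s)+p_s-q_s+\mathcal O(w^2).
$$

Multiply by $(\gamma_{sa})_\pm\pi(a|s)$ and sum over $a$. Applying Cauchy–Schwarz to the resulting sums of squares gives

$$
Dp_s\ge p_s\big((1+2\eta)p_s-q_s-Cw^2\big),\qquad Dq_s\le-q_s\big((1+2\eta)q_s-p_s-Cw^2\big).
$$

The power mean inequality gives $\sum_sp_s^{r+1}\ge|\mathcal S|^{-1/r}P^{1+1/r}\ge|\mathcal S|^{-1/r}\bar pP$, and likewise for $q$. By the choice of $r$,

$$
DP\ge rP\big((1+\eta)\bar p-\bar q-Cw^2\big),\qquad DQ\le-rQ\big((1+\eta)\bar q-\bar p-Cw^2\big).
$$

Since $D\log(1+Q/P)=(DQ-Q\,DP/P)/(P+Q)$, we obtain

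$$
D\psi_f\le-r\Big[\frac{\eta Q}{P+Q}(\bar p+\bar q)+\nu\big((1+\eta)\bar p-\bar q\big)\Big]+Cw^2 .
$$

If $\bar q\le\bar p$, the bracket is at least $\nu\eta\bar p$. If $\bar q>\bar p$, then $P\le|\mathcal S|Q$, and the bracket is at least $2\nu\bar q-\nu\bar q=\nu\bar q$. Finally, $\max\{\bar p,\bar q\}\ge cw$, because $\gamma_{sa}\ne0$ for all $a\ne f(s)$. This proves the claim.

**Step 3: near any deterministic $f'\ne f$ with $V^{f'}\ge V^f$, we have $D\psi_f=\mathcal O(w^2)$.** By (15), $\sum_sd^{f'}(s)A^f(s,f'(s))\ge0$. By Assumption 5.1 some term is nonzero, so some term is positive. Thus $P>0$ at $f'$, and $\psi_f$ is a smooth function of $\pi$ in a neighbourhood of $f'$. Both $\nabla\psi_f$ and $g$ are then $\mathcal O(w)$ near $f'$.

**Step 4: combining the functions.** List the suboptimal deterministic policies as $f_1,\dots,f_N$ in nondecreasing order of value. Put $\Psi_0=\sum_i\lambda_i\psi_{f_i}$ with positive weights. Near $f_i$, Steps 1–3 give

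$$
D\Psi_0\le-\Big(c\lambda_i-C\sum_{j>i}\lambda_j\Big)w+C\Big(\sum_j\lambda_j\Big)w^2,
$$

where $c,C$ do not depend on the weights. Choose $\lambda_N,\dots,\lambda_1$ in this order, each at least $1/(\nu r)$, so that the first parenthesis is at least $\sup U$. Then

$$
D\Psi_0\le-wU+Cw^2 \tag{8}
$$

near every $f_i$. Near the optimal policy, (8) follows from Step 3 and the bound $U\le Cw$ that holds there. Outside these finitely many neighbourhoods, $w$ is bounded below, so (8) holds after increasing $C$.

By Taylor's theorem and $\|g\|\le Cw$,

$$
\Psi_0(\theta^+)\le\Psi_0(\theta)-\alpha wU+C\alpha w^2 .
$$

By Lemma E.1(v), adding a large multiple of $U$ to $\Psi_0$ cancels the last term. This gives the first inequality of the lemma, and it preserves tameness.

Near $f_i$, the corresponding polynomial satisfies $P\le Cw^r$. Since $\lambda_i\nu r\ge1$ and every $\psi_{f_j}$ is bounded below, $\Psi_0\ge\log(1/w)-C$ there. Everywhere else $U/w$ is bounded. Adding a large constant therefore gives $\Psi\ge0$ and $U\le we^\Psi$. ∎

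### D.2 Proof of Lemma 5.4

Since $\Psi\ge0$, we may increase $L$. For constants $\beta>0$ and $b\ge1$ to be chosen, define

$$
R_t=e^\Psi+\beta tU,\qquad \Xi_t=L\Psi+\varepsilon\log U+(j-\varepsilon)\log R_t,\qquad N(Z)=b^2+\|Z\|_F^2 .
$$

By Lemma E.1(ii), $\Xi_t$ is tame uniformly in $t\ge0$. We show that $N(Z_k)\exp\Xi_{\alpha k}(\hat\theta^k)$ is a supermartingale.

**The exact step.** Lemma 5.3 gives $e^{\Psi(\theta^+)}-e^{\Psi(\theta)}\le-c\alpha wUe^\Psi\le-c\alpha U^2$. Lemma E.1 gives $U(\theta^+)\le U\le C(w+U^2)$. For small $\beta$, it follows that

$$
R_{t+\alpha}(\theta^+)-R_t(\theta)\le-c\alpha U^2+\beta\alpha U\le C\beta\alpha w .
$$

Since $R_t\ge1$, the same upper bound holds for the increment of $\log R$. Lemma E.1(v) also gives $\log U(\theta^+)-\log U(\theta)\le-c\alpha w^2/U$.

Multiplying $U\le C(w+U^2)$ by $w/U$ shows that $wU+c\varepsilon w^2/U\ge3\kappa w$ for some $\kappa>0$ independent of $L,\beta,b$. Taking $\beta$ small enough, we obtain

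$$
\Xi_{t+\alpha}(\theta^+)-\Xi_t(\theta)\le-\alpha\big[(L-1)wU+2\kappa w\big]. \tag{9}
$$

**The noise.** Condition on the first $k$ steps, and write $\theta=\hat\theta^k$, $Z=Z_k$ and $t=\alpha k$. Put

$$
X=\frac{N(Z_{k+1})}{N(Z)},\qquad X'=\exp\big(\Xi_{t+\alpha}(\hat\theta^{k+1})-\Xi_{t+\alpha}(\theta^+)\big).
$$

Assumption 5.2 and Lemma E.1 give $\lambda_{\max}(\bar H_k)\le CwU$, $\|\bar H_k\|+\|\bar M_k\|\le Cw$ and $w^2\le CwU$. Using also $2b\|Z\|_F\le N(Z)$, we get

$$
\mathbb EX=1+\frac{2\alpha\langle Z,Z\bar H_k+\bar M_k\rangle_F+\alpha^2\mathbb E\|Z\hat H_k+\hat M_k\|_F^2}{N(Z)}
\le1+C_1\Big(\alpha wU+\frac{\alpha w}b+\frac{\alpha^2w}n\Big),
$$

where $C_1$ does not depend on $L$ or $b$. On bounded sets, $X$ is a Lipschitz function of $(\alpha\hat H_k,\alpha\hat M_k)$, uniformly in $Z$ and $b$. Its variance is thus $\mathcal O(\alpha^2w/n)$.

The displacement $\hat\theta^{k+1}-\theta^+$ is bounded and centred, with variance $\mathcal O(\alpha^2w/n)$. Tameness and Taylor's theorem show that $\mathbb EX'-1$ and the variance of $X'$ are both $\mathcal O(\alpha^2w/n)$. Bounding the covariance of $X$ and $X'$ by Cauchy–Schwarz gives

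$$
\mathbb E[XX']\le\exp\big(C_1\alpha wU+C_1\alpha w/b+C_2\alpha^2w/n\big), \tag{10}
$$

where $C_2$ may depend on $L$ and $j$.

**Conclusion.** Choose $L\ge C_1+1$ and $b\ge C_1/\kappa$, and require $n\ge C_2\alpha/\kappa$. Then (9) and (10) give the supermartingale property. The initial value is a constant. Finally, $R_t\ge1+\beta tU\ge c(1+t)U$, so $e^{\Xi_t}\ge c\,e^{L\Psi}U^j(1+t)^{j-\varepsilon}$. The lemma follows. ∎

### D.3 Proof of Theorem 5.5

Let $F_m(\phi,\theta)$ be the outer objective after $m$ exact inner steps from $\theta$. Define

$$
Y_k=\nabla_\phi F_{K-k}(\phi,\hat\theta^k)+Z_k\nabla_\theta F_{K-k}(\phi,\hat\theta^k).
$$

This is the output of (3) when the first $k$ steps are sampled and everything afterwards is exact. In particular, $Y_0=G$ and $Y_K=u(\hat\theta^K)+Z_Kv(\hat\theta^K)$.

**One increment.** Condition on the first $k$ steps. Write $\theta=\hat\theta^k$, and put

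$$
\xi=\hat\theta^{k+1}-\theta^+,\qquad Z^+=Z_k(I+\alpha H(\theta))+\alpha M(\theta),\qquad W=Z_{k+1}-Z^+ .
$$

Let $b=\nabla_\theta F_{K-k-1}$ and $h=\nabla_\phi F_{K-k-1}+Z^+b$, viewed as functions of the policy parameter. The chain rule gives $Y_k=h(\theta^+)$, so

$$
Y_{k+1}-Y_k=h(\theta^++\xi)-h(\theta^+)+W\,b(\theta^++\xi). \tag{11}
$$

By Assumption 5.2, $\xi$ is bounded and centred with variance $\mathcal O(\alpha^2w/n)$. The matrix $W/(1+\|Z_k\|)$ has mean $\mathcal O(\alpha\delta w)$ and variance $\mathcal O(\alpha^2w/n)$.

Put $T=\alpha K$, $t=\alpha k$ and $\ell=\log(e+T)$. The segment from $\theta^+$ to $\theta^++\xi$ lies within a bounded distance of $\theta$. Over such distances, $U$ and $e^\Psi$ change by bounded factors. By Lemma E.2, the first two derivatives of $h$, and the quantity $(1+\|Z_k\|)(\|b\|+\|\nabla b\|)$, are at most $C\Gamma_k$ on this segment. Here, for a fixed constant $L$,

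$$
\Gamma_k=(1+\|Z_k\|)\,e^{L\Psi(\hat\theta^k)}\,\ell^L\min\big\{U(\hat\theta^k),(1+T-t)^{-1}\big\}.
$$

Let $D_k$ be the conditional mean of (11), and put $S_k=Y_{k+1}-Y_k-D_k$. By Taylor's theorem, $h(\theta^++\xi)-h(\theta^+)$ has mean $\mathcal O(\Gamma_k\alpha^2w/n)$. The last term of (11) has mean

$$
(\mathbb EW)\,\mathbb E\,b(\theta^++\xi)+\mathbb E\big[(W-\mathbb EW)\big(b(\theta^++\xi)-b(\theta^+)\big)\big]=\mathcal O\big(\Gamma_k(\alpha\delta w+\alpha^2w/n)\big).
$$

After subtracting the constant $(\mathbb EW)b(\theta^+)$, the right side of (11) has second moment $\mathcal O(\Gamma_k^2\alpha^2w/n)$. Hence

$$
\|D_k\|\le C\alpha\Big(\frac\alpha n+\delta\Big)w\,\Gamma_k,\qquad
\mathbb E\big[\|S_k\|^2\mid\text{first }k\text{ steps}\big]\le\frac{C\alpha^2}n\,w\,\Gamma_k^2 . \tag{12}
$$

**Summing the increments.** Expectations are now unconditional. For $i\in\{1,2\}$ we have

$$
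\mathbb E\big[w(\hat\theta^k)^i\,\Gamma_k^2\big]\le C\ell^{2L}(1+T)^{-2}(1+t)^{-i+\varepsilon}. \tag{13}
$$

To see this, use $w\le CU$. If $t\le T/2$, take the second entry of the minimum in $\Gamma_k$ and apply Lemma 5.4 with $j=i$. If $t>T/2$, take the first entry and apply it with $j=i+2$. Only four values of $j$ occur, so a single condition $n\ge C\alpha$ suffices.

For fixed $s\in(0,1)$, we have $\sum_{k<K}\alpha(1+\alpha k)^{-1+s}\le C(1+T)^s$. The $S_k$ are martingale differences. Thus (12) and (13) give

$$
\Big\|\sum_kD_k\Big\|_{L^2}\le C\Big(\frac\alpha n+\delta\Big)\ell^L(1+T)^{-1+\varepsilon/2}\le C\Big(\frac\alpha n+\delta\Big)(1+T)^{-1+\varepsilon},
$$

$$
\mathbb E\Big\|\sum_kS_k\Big\|^2\le\frac{C\alpha}n\,\ell^{2L}(1+T)^{-2+\varepsilon}\le\frac Cn .
$$

Finally, $\hat G-Y_K$ is centred. By Assumption 5.2 and Lemma 5.4, its second moment is at most $(C/n)\big(1+\mathbb E[\|Z_K\|^2w(\hat\theta^K)]\big)\le C/n$.

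In the decomposition

$$
\hat G-G=\sum_kD_k+\sum_kS_k+(\hat G-Y_K),
$$

only the first sum contributes to the mean, which proves the bias bound. The three second-moment bounds and $(\alpha/n)^2\le C/n$ prove the variance bound. ∎

### D.4 Proof of Proposition 5.6

Lemma E.2 gives $G\to0$. Write $x=\theta_1-\theta_2$, $p=1/(1+e^{-x})$, $\omega=p(1-p)$ and $\mathbf e=(1,-1)^\top$. Then $g=v=\Delta\omega\mathbf e$ and $H=\Delta\omega(1-2p)\mathbf e\mathbf e^\top$. Put $a=\alpha^2/n\le1$ and $b=2\alpha\Delta$. The hypothesis says that $b\le a/512$.

Let $x_k$ be the sampled path. Independence of the batches gives

$$
\mathbb E\hat G=\Delta\,\mathbb E[W_K\,\omega(x_K)]\,\mathbf e,\qquad W_K=\prod_{k<K}\big(1+b\,\omega(x_k)(1-2p(x_k))\big)>0 .
$$

**The increments.** With sampled actions $A_i$ and rewards $r_i$, one step changes $x$ by

$$
y=\frac{2\alpha}n\sum_{i=1}^nr_i\big(\mathbf 1\{A_i=1\}-p\big).
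$$

Thus $|y|\le2$, $\mathbb Ey=b\omega$ and $\mathbb Ey^2\le4a\omega+b^2\omega^2\le5a\omega$.

If all rewards were fair signs, $y$ would be symmetric with second moment $4a\omega$. The true law of the batch is at least $(1-\Delta)^n\ge1/2$ times that law. Hence $\mathbb Ey_+^2\ge a\omega$ and $\mathbb Ey_-^2\ge a\omega$.

**A test function.** For $\ell\ge4$, let

$$
I=[-2-2\ell,-2],\qquad z=(x+2+\ell)/\ell,\qquad \chi=1-z^2,\qquad h=\chi_+^2 .
$$

We claim that, for large enough $\ell$,

$$
\mathbb E\,h(x+y)\ge(1-b\omega/8)\,h(x)\qquad(x\in I). \tag{14}
$$

Put $Y=\chi(x+y)-\chi(x)=-2zy/\ell-y^2/\ell^2$. For $\chi\ge0$ we have $(\chi+Y)_+^2\ge\chi^2+2\chi Y+Y_+^2$. Therefore

$$
\mathbb E\,h(x+y)\ge\chi^2-\omega\chi\Big(\frac{4b}\ell+\frac{10a}{\ell^2}\Big)+\mathbb EY_+^2 .
$$

If $|z|\le1/2$, then $\chi\ge3/4$, and (14) follows for large $\ell$. If $|z|>1/2$, then $Y\ge|y|/(2\ell)$ whenever $zy<0$, so $\mathbb EY_+^2\ge a\omega/(4\ell^2)$. The AM–GM inequality gives

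$$
\frac{4b\chi}\ell\le\frac{b\chi^2}{16}+\frac{64b}{\ell^2},\qquad \frac{10a\chi}{\ell^2}\le\frac{200a\chi^2}{\ell^2}+\frac a{8\ell^2}.
$$

Since $64b\le a/8$, the term $\mathbb EY_+^2$ absorbs both terms that do not contain $\chi$. Taking $\ell^2\ge3200a/b$ completes the proof of (14).

**Growth.** On $I$ we have $1-2p\ge1/2$, and $(1+b\omega/2)(1-b\omega/8)\ge1+b\omega/4$. Let $\omega_0=\min_I\omega>0$. Since $h$ vanishes outside $I$,

$$
\mathbb E[W_{k+1}h(x_{k+1})]\ge(1+b\omega_0/4)\,\mathbb E[W_kh(x_k)].
$$

While $x\le0$, a batch consisting only of arm 1 with reward $-1$ has positive probability and lowers $x$ by between $\alpha$ and $2$. The path therefore reaches the interior of $I$ with positive probability, and $\mathbb E[W_kh(x_k)]>0$ for some $k$. Since $\omega\ge\omega_0h$, the norm of $\mathbb E\hat G$ grows at least exponentially in $K$. Together with $G\to0$, this proves the proposition. ∎

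## E Supporting Lemmas

We use the softmax policy gradient formula and the performance difference formula (see, for example, [23]). For $\pi=\pi_\theta$ in the first identity, and any $\pi,\pi'\in\Pi$ in the second,

$$
g(s,a)=d^\pi(s)\pi(a|s)A^\pi(s,a),\qquad V^{\pi'}-V^\pi=\sum_{s,a}d^{\pi'}(s)\pi'(a|s)A^\pi(s,a). \tag{15}
$$

The functions $V^\pi,d^\pi,A^\pi$ are smooth in a neighbourhood of $\Pi$. Under Assumption 5.1, compactness gives $c\le d^\pi(s)\le C$.

**Lemma E.1 (Softmax estimates).** *Let Assumption 5.1 hold and let $\alpha\le\bar\alpha$.*

*(i) For a smooth function of $(\phi,\pi_\theta)$, every partial derivative in $(\phi,\theta)$ that involves $\theta$ is $\mathcal O(w)$.*

*(ii) If $\psi_1,\dots,\psi_m$ are tame, then $\log\sum_ib_ie^{\psi_i}$ is tame, uniformly over coefficients $b_i\ge0$ that are not all zero. The logarithm of a nonzero polynomial in $\pi_\theta$ with nonnegative coefficients is tame, and so is $\log U$.*

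*(iii) For deterministic $f$, put $X_f=\sum_s\sum_{a\ne f(s)}\pi(a|s)$. Then $w\le2X_f$ everywhere, and $X_f\le2w$ near $f$. The optimal policy $f^*$ is unique, and $cX_{f^*}\le U\le CX_{f^*}$. In particular, $w\le CU$ and $U\le C(w+U^2)$.*

*(iv) $\lambda_{\max}(H)\le CwU$ and $\|I+\alpha H\|\le1+C\alpha wU$.*

*(v) $U(\theta^+)\le U(\theta)-c\alpha w(\theta)^2$.*

*Proof.* (i) We have $\partial\pi(a|s)/\partial\theta(s,b)=\pi(a|s)(\mathbf 1\{a=b\}-\pi(b|s))$. This is a polynomial in $\pi$ of absolute value at most $w$. Every derivative of a smooth function of $(\phi,\pi)$ is therefore again such a function. Taking a $\theta$-derivative last gives the claim.

(iii) The inequality $w\le2X_f$ follows from the definition of $w$, as does $w\ge X_f/2$ when $X_f\le1/2$. Let $f^*$ be an optimal deterministic policy. Assumption 5.1 gives $A^{f^*}(s,a)<0$ for $a\ne f^*(s)$. By (15),

$$
U=\sum_s\sum_{a\ne f^*(s)}d^\pi(s)\,\pi(a|s)\,|A^{f^*}(s,a)|. \tag{16}
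$$

This identity holds for all $\pi\in\Pi$. It proves uniqueness and the comparison with $X_{f^*}$. If $X_{f^*}\le1/2$, then $U\le Cw$. Otherwise $U\ge c$, so $U\le CU^2$.

(ii) The gradient of $\log\sum_ib_ie^{\psi_i}$ is a weighted average of the $\nabla\psi_i$. Its Hessian is the weighted average of the $\nabla^2\psi_i$ plus the weighted covariance of the $\nabla\psi_i$. This proves the first statement. The others follow from it and (16), because $\log\pi(a|s)$ and $\log d^\pi(s)$ are tame.

(iv) Write (16) as $U=\sum_ie^{\psi_i}$. Each $\psi_i$ has the form $\log\pi(a|s)+\log d^\pi(s)+\text{const}$, so $\nabla^2\psi_i=\mathcal O(w)$. Then

$$
-H=\nabla^2U=\sum_ie^{\psi_i}\big(\nabla\psi_i\nabla\psi_i^\top+\nabla^2\psi_i\big)\succeq-CwU\,I .
$$

Also $\|I+\alpha H\|^2\le1+2\alpha\lambda_{\max}(H)+\alpha^2\|H\|^2$, and $\|H\|^2\le Cw^2\le CwU$.

(v) We first show that $\|g\|\ge cw$. Near a deterministic $f$, (15) and Assumption 5.1 give $|g(s,a)|\ge c\pi(a|s)$ for $a\ne f(s)$, which suffices there. By compactness, it remains to show that the expression for $g$ in (15) vanishes only at deterministic policies.

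Suppose it vanishes at $\pi\in\Pi$. Choose a deterministic $f$ with $\pi(f(s)|s)>0$ for all $s$. Then $A^\pi(s,f(s))=0$ for all $s$, so the state values of $\pi$ solve the Bellman equation of $f$. Hence $A^\pi=A^f$, and Assumption 5.1 forces $\pi(a|s)=0$ for $a\ne f(s)$.

Now let $\pi^+=\pi_{\theta^+}$. Since $\sum_a\pi(a|s)A^\pi(s,a)=0$ and $\alpha g$ is bounded,

$$
\sum_a\pi^+(a|s)A^\pi(s,a)=\frac{\sum_ag(s,a)\big(e^{\alpha g(s,a)}-1\big)}{d^\pi(s)\sum_b\pi(b|s)e^{\alpha g(s,b)}}\ge c\alpha\sum_ag(s,a)^2 .
$$

By (15), $U(\theta)-U(\theta^+)\ge c\alpha\|g\|^2\ge c\alpha w^2$. ∎

**Lemma E.2 (Derivatives of the exact inner loop).** *Let Assumption 5.1 hold and let $\alpha\le\bar\alpha$. Let $F_m(\phi,\theta)$ be the outer objective after $m$ exact steps from $\theta$. At the given $\phi$, every partial derivative of $F_m$ of order at most three that involves $\theta$ is bounded by*

$$
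C\,e^{C\Psi(\theta)}\log^C(e+\alpha m)\,\min\big\{U(\theta),(1+\alpha m)^{-1}\big\},
$$

*where $C$ does not depend on $m$.*

*Proof.* Let $\theta^i$ be the exact path from $\theta$, and write $w_i=w(\theta^i)$ and $U_i=U(\theta^i)$. Lemma 5.3 gives $\sum_i\alpha w_iU_i\le\Psi(\theta)$. By Lemma E.1(iv), every product of consecutive matrices $I+\alpha H(\theta^i)$ has norm at most $e^{C\Psi(\theta)}$.

Lemma 5.3 also gives $w_i/U_i\ge e^{-\Psi(\theta)}$. By Lemma E.1(v), $U_{i+1}^{-1}-U_i^{-1}\ge c\alpha e^{-2\Psi(\theta)}$. Therefore

$$
U_m\le\min\Big\{U(\theta),\frac{Ce^{2\Psi(\theta)}}{1+\alpha m}\Big\},\qquad \sum_{i<m}\alpha w_i\le Ce^{2\Psi(\theta)}\log(e+\alpha m). \tag{17}
$$

Let $\partial$ be a partial derivative in $(\phi,\theta)$ of order $j\in\{1,2,3\}$. Differentiating the update gives

$$
\partial\theta^{i+1}=(I+\alpha H(\theta^i))\,\partial\theta^i+\alpha E_i .
$$

Here $E_i$ is a sum of boundedly many terms. Each is a derivative of $g$ in $(\phi,\theta)$, multiplied by at most $j$ derivatives of $\theta^i$ of order less than $j$. By Lemma E.1(i), the derivative of $g$ is $\mathcal O(w_i)$.

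Solve this linear recursion, using the bound on matrix products and (17). Induction on $j$ gives

$$
\max_{i\le m}\|\partial\theta^i\|\le Ce^{C\Psi(\theta)}\log^C(e+\alpha m).
$$

Finally, apply the chain rule to $F_m=J^{\rm Out}(\phi,\theta^m)$. In a derivative that involves $\theta$, every term contains a derivative of $J^{\rm Out}$ involving its second argument. That factor is $\mathcal O(w_m)=\mathcal O(U_m)$, and (17) completes the proof. ∎
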